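# Online Learning of Quantum States at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown $n$-qubit state $\rho$ is tested by two-outcome measurements $E_1,E_2,\dots$ chosen by an adversary. A learner predicts each value $\mathrm{Tr}(E_t\rho)$ and is then told that value up to an error $\eta$. A prediction that is off by more than $\varepsilon$ is a mistake. Aaronson, Chen, Hazan, Kale and Nayak proved that $O(n/\varepsilon^2)$ mistakes suffice when $\eta=\varepsilon/3$. We remove this restriction on the noise and find a sharp threshold at $\eta=\varepsilon/2$. Up to and including the threshold, the optimal mistake bound is
$$\Theta\Big(\frac{n}{\varepsilon^2}\min\Big\{\log\frac{2\varepsilon}{\varepsilon-2\eta},\ n\Big\}\Big)$$
when $\varepsilon$ is small but not exponentially small. In particular, $O(n^2/\varepsilon^2)$ mistakes suffice even if the learner hears only "too high" or "too low". For fixed $\varepsilon/2<\eta<\varepsilon$ the optimum jumps to $\Theta(4^n)$. Even then, the first $T$ rounds cost only $O(n\log T/(\varepsilon-\eta)^2)$ mistakes.

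## 1 Introduction

A full description of an $n$-qubit state has about $4^n$ parameters, but predicting its behaviour can be far cheaper. Aaronson (2007) showed this for measurements drawn from a fixed distribution. Aaronson, Chen, Hazan, Kale and Nayak (2018) extended his result to adversarial sequences. In their setting the learner receives a measurement $E_t$, predicts $\mathrm{Tr}(E_t\rho)$, and then receives a number $b_t$ with
$$|b_t-\mathrm{Tr}(E_t\rho)|\le\eta .$$
Their Theorem 1 states that for $\eta=\varepsilon/3$, only $O(n/\varepsilon^2)$ predictions need to be wrong by more than $\varepsilon$.

That mistake bound is optimal. The hypothesis, however, asks for feedback three times as accurate as the predictions. The reason is that the learner cannot tell when it has erred. Any round in which $b_t$ differs from the prediction by more than $\varepsilon-\eta$ may be a mistake, yet such a round only certifies an error of $\varepsilon-2\eta$. The original proof counts all of these rounds. It gives $O(n/(\varepsilon-2\eta)^2)$ for $\eta<\varepsilon/2$, and nothing for larger $\eta$.

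How much noise can online learning of quantum states tolerate, and at what price? Our first theorem improves the dependence on $\varepsilon/(\varepsilon-2\eta)$ from quadratic to logarithmic, and covers the endpoint.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $0\le\eta\le\varepsilon/2$. There is an explicit deterministic strategy for choosing hypothesis states $\omega_t$ such that, for every $n$-qubit state $\rho$ and every sequence of measurements, the number of rounds with $|\mathrm{Tr}(E_t\omega_t)-\mathrm{Tr}(E_t\rho)|>\varepsilon$ is*
$$O\Big(\frac{n}{\varepsilon^2}\min\Big\{\log\frac{2\varepsilon}{\varepsilon-2\eta},\ n\Big\}\Big).$$

At $\eta=\varepsilon/3$ this is the bound of Aaronson et al. At $\eta=\varepsilon/2$ it reads $O(n^2/\varepsilon^2)$. Over a finite horizon, every noise level below $\varepsilon$ can be tolerated. From now on $\Delta:=\varepsilon-\eta$.

**Theorem 2.** *Let $0\le\eta<\varepsilon\le1$. For every $T$ there is an explicit deterministic strategy whose number of mistakes in $T$ rounds is*
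$$O\Big(\frac{n}{\Delta^2}\,\Lambda\Big),\qquad\text{where }\ \Lambda:=\log\Big(2+\frac{T\Delta^2}{n}\Big).$$

Both theorems are tight. Let $M_T=M_T(n,\varepsilon,\eta)$ be the best possible worst-case number of mistakes in $T\le\infty$ rounds.

**Theorem 3.** *Let $n$ exceed an absolute constant and let $0\le\eta<\varepsilon\le1/400$. In (i) and (ii), assume also that $\Delta\ge2^{-n/5}$ and $T\ge n/\Delta^2$.*

*(i) If $\eta\le\varepsilon/2$, then $M_T=\Theta\big(\frac n{\varepsilon^2}\min\{\Lambda,\ \log\frac{2\varepsilon}{\varepsilon-2\eta},\ n\}\big)$, including for $T=\infty$.*

*(ii) If $\eta\ge\varepsilon/2$, then $M_T=\Theta(n\Lambda/\Delta^2)$ for $T\le2^n$. If $\eta\ge0.51\varepsilon$, this holds for all $T\le\exp(2^{n/3})$.*

*(iii) If $\eta>\varepsilon/2$, then*
$$\frac{(2\eta/\varepsilon-1)^2\,4^n}{3000}-2\ \le\ M_\infty\ \le\ 4^n\log_2(1+4/\Delta).$$
*If $\eta\ge0.51\varepsilon$, then $M_\infty=\Theta(4^n\log(1/\Delta))$.*

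For fixed $\varepsilon$ and $\eta$ there are thus four regimes. The last follows by letting $\Delta\to0$ in (iii).

| Noise | $\eta<\varepsilon/2$ | $\eta=\varepsilon/2$ | $\varepsilon/2<\eta<\varepsilon$ | $\eta\ge\varepsilon$ |
|---|---|---|---|---|
| $M_\infty$ | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(4^n)$ | $\infty$ |

Our strategies look at $E_t$ before choosing $\omega_t$, as the problem posed by Aaronson et al. allows. Their own algorithms are *committed*, meaning that $\omega_t$ depends only on earlier rounds. No committed algorithm can achieve Theorem 1.

**Theorem 4.** *For $\eta<\varepsilon/2$, a committed strategy makes $O\big(\frac{n}{\varepsilon(\varepsilon-2\eta)}\big)$ mistakes. For large $n$, $2^{-n/5}\le\varepsilon\le1/400$ and $\eta\le\varepsilon/2$, every committed strategy can be forced to make*
$$\Omega\Big(\frac{n}{\varepsilon\max\{\varepsilon-2\eta,\ 2^{-n/5}\}}\Big)$$
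*mistakes.*

At the threshold, seeing the measurement first therefore reduces the number of mistakes from exponential to quadratic in $n$. The threshold strategy also works with a single bit of feedback.

**Corollary 5.** *Suppose the learner is told only whether its prediction was too high or too low, with ties reported arbitrarily. Then $O(n^2/\varepsilon^2)$ mistakes suffice over an infinite sequence. This is optimal for large $n$ and $2^{1-n/5}\le\varepsilon\le1/400$.*

Later work has refined the theorem of Aaronson et al. in other directions. Gong, Li, Wang and Zhang (2025) replace $n$ by the relative entropy of $\rho$ to the maximally mixed state. Bansal and Liu (2026) give tight regret bounds for structured measurements. Meyer, Adhikary, Guo and Rebentrost (2025) show that pure states are almost as hard as mixed ones. Arunachalam, Quek and Smolin (2021) treat imprecise feedback for general function classes, again with noise a small fraction of the accuracy.

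Learning a linear function from comparisons is known as *contextual search* (Lobel, Paes Leme and Vladu, 2018; Liu, Paes Leme and Schneider, 2021; Paes Leme, Podimata and Schneider, 2022; Cosson et al., 2026). The bounds in those works are polynomial in the dimension of the class, which here is about $4^n$. We know of no earlier bound that is polynomial in $n$ for any $\eta\ge\varepsilon/2$.

For the upper bounds, a pool of experts bets on the direction of the feedback. One expert never loses and doubles its capital on nearly every true mistake. False alarms then enter the bound only through the logarithm of the size of the pool. One further bettor, which we call the referee, limits the number of false alarms.

Several ingredients are borrowed. The experts are built as in Ben-David, Pál and Shalev-Shwartz (2009) and Rakhlin, Sridharan and Tewari (2015). The prediction is a version of the window median of Paes Leme, Podimata and Schneider (2022), used in the spirit of defensive forecasting (Vovk, Takemura and Shafer, 2005). One of our two referees uses the Steiner potential of Liu, Paes Leme and Schneider (2021).

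For the lower bounds, we encode knockout tournaments in a quantum state. Most matches leave the eventual champion untouched, and the learner cannot tell which ones matter.

### 1.1 Structure of the paper

Section 2 fixes the model. Section 3 gives the algorithm and proves the upper bounds. Section 4 sets up the lower bounds, and Section 5 treats committed strategies. Auxiliary lemmas and the proof of Theorem 3 are in the appendices.

## 2 Preliminaries and definitions

Put $d=2^n$ and $\gamma=\varepsilon-2\eta$. A state is a positive semidefinite $d\times d$ matrix of trace one. A measurement is a Hermitian matrix $E$ with $0\preceq E\preceq I$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ for the operator, trace and Euclidean norms, and $Z$ for the Pauli matrix $\mathrm{diag}(1,-1)$. Logarithms are natural unless a base is shown. All implied constants are absolute.

**Mistake bounds.** In round $t$ the learner sees $E_t$, outputs a state $\omega_t$, and receives $b_t$ with $|b_t-f_t|\le\eta$, where $f_t:=\mathrm{Tr}(E_t\rho)$. The round is a *mistake* if $|\mathrm{Tr}(E_t\omega_t)-f_t|>\varepsilon$. Strategies are deterministic, and the adversary may adapt to them.

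It is enough to specify a real guess $y_t$. As $\omega$ ranges over states, $\mathrm{Tr}(E_t\omega)$ fills the interval $[\lambda_{\min}(E_t),\lambda_{\max}(E_t)]$, which contains $f_t$. A state whose value is closest to $y_t$ therefore has error at most $|y_t-f_t|$.

**Alarms.** Let $\eta<\varepsilon$. Round $t$ is an *alarm* if $|b_t-y_t|>\Delta$, and we then put $s_t=\mathrm{sign}(b_t-y_t)$. The triangle inequality gives two facts.

- **(A1)** Every alarm satisfies $s_t(f_t-y_t)\ge\gamma$.
- **(A2)** If $|f_t-y_t|>\varepsilon$, then round $t$ is an alarm and $s_t(f_t-y_t)>\varepsilon$.

## 3 Online learning with noisy feedback

### 3.1 Matrix Multiplicative Weights

For $\delta>0$ and a list $\mathcal L=((E_1,s_1),\dots,(E_j,s_j))$ of measurements and signs, define the state
$$G_\delta(\mathcal L)=\frac{\exp(4\delta\sum_is_iE_i)}{\mathrm{Tr}\exp(4\delta\sum_is_iE_i)} .$$
We use the following standard estimate (Tsuda, Rätsch and Warmuth, 2005), proved in Appendix A.

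**Lemma 6.** *Let $\mathcal L_{<i}$ consist of the first $i-1$ pairs of $\mathcal L$, let $\rho$ be a state, and put $r_i=s_i\mathrm{Tr}\big(E_i(\rho-G_\delta(\mathcal L_{<i}))\big)$. If $r_i\ge\delta$ for all $i\le j$, then $\sum_ir_i\le\frac{\log d}{2\delta}$. In particular, $j\le\frac{\log d}{2\delta^2}$.*

### 3.2 Betting on the feedback

A *bet* consists of a stake $w\ge0$, a guess $g\in\mathbb R$ and a tolerance $r\ge0$. Given a prediction $y$ and a sign $s$, the bet wins $w$ if $s(g-y)>r$. It loses $w$ if $s(g-y)\le-r$. Otherwise it pays nothing.

**Lemma 7.** *For every finite family of bets there is a $y$ at which the total gain is at most zero for both signs.*

*Proof.* We may assume that some stake is positive. For $s=+1$ the total gain is
$$P(y)=\sum_iw_i\big(\mathbf 1[y<g_i-r_i]-\mathbf 1[y\ge g_i+r_i]\big).$$
For $s=-1$ it is $-P(y^-)$, where $P(y^-)$ is the left limit. The function $P$ is nonincreasing and right-continuous. It is positive far to the left and negative far to the right. The least $y$ with $P(y)\le0$ also has $P(y^-)\ge0$. ∎

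**Experts.** Let $m=\lceil2\log d/\Delta^2\rceil$ and fix an integer $H\ge m$. An *expert* is a string $\sigma\in\{-1,0,1\}^H$ with at most $m$ nonzero entries, continued by zeros beyond position $H$. The number $N$ of experts is at most $(2eH/m)^m$.

**Referees.** When $\gamma\ge0$ we may add one more bettor. It has a parameter $K$, and always stakes $1/K$ with tolerance $0$. It therefore wins or loses each time bets are settled. There are two kinds.

- The *matrix referee*, for $\gamma>0$, has $K=\lceil\log d/(2\gamma^2)\rceil$. It guesses $\mathrm{Tr}(E_tG_\gamma(\mathcal L))$, where $\mathcal L$ lists the pairs $(E_\tau,s_\tau)$ from the rounds it has lost.
- The *volume referee*, for $\gamma\ge0$, has $K=\lceil4d^2\log(1+4d^2/\varepsilon)\rceil$. Let $V$ be the set of states $\varphi$ with $s_\tau(\mathrm{Tr}(E_\tau\varphi)-y_\tau)\ge0$ for all rounds $\tau$ settled so far. Let $B$ be the trace-norm unit ball of Hermitian matrices, and put $\alpha=\varepsilon/(4d^2)$. The referee guesses the median of $\mathrm{Tr}(E_tX)$ for $X$ uniform in $V+\alpha B$.

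> **Algorithm 1: Learning by betting**
>
> Give each expert $\sigma$ capital $1/N$ and an empty list $\mathcal L_\sigma$. Give the referee, if there is one, capital $1$. Set $i=1$. For $t=1,2,\dots$:
>
> 1. Receive $E_t$. If the volume referee is used and $\mathrm{Tr}(E_t\varphi)$ varies by at most $\varepsilon$ over $V$, output any state of $V$ and skip the remaining steps.
> 2. Expert $\sigma$ guesses $\mathrm{Tr}(E_tG_{\Delta/2}(\mathcal L_\sigma))$ with tolerance $\eta+\Delta/2$. It stakes all its capital if $\sigma_i=0$, and nothing otherwise. The referee places its bet.
> 3. Choose $y_t$ by Lemma 7. Output a state $\omega_t$ with $\mathrm{Tr}(E_t\omega_t)$ closest to $y_t$.
> 4. Receive $b_t$. If the round is not an alarm, change nothing. Otherwise *settle* it: pay all bets with sign $s_t$, append $(E_t,\sigma_i)$ to $\mathcal L_\sigma$ whenever $\sigma_i\ne0$, and increase $i$ by one.

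The total capital never increases, so it is always at most $2$. The capital of an expert is never negative. When $\gamma\ge0$, (A1) keeps $\rho$ in $V$, so a skipped round is not a mistake. By (A2), every mistake is then a settled round.

**Lemma 8.** *Either referee loses at most $K$ times. Hence its capital stays nonnegative, and at most $3K$ rounds are ever settled.*

*Proof.* Suppose the referee guesses $z$ and loses, so that $s_t(z-y_t)\le0$.

For the matrix referee, (A1) gives $s_t(f_t-z)\ge\gamma$. Lemma 6 bounds the number of such rounds by $K$.

For the volume referee we follow Liu, Paes Leme and Schneider (2021, Lemma 2.1). The convex body $\Omega=V+\alpha B$ has real dimension $d^2$. Since the round was not skipped, $\mathrm{Tr}(E_tX)$ ranges on $\Omega$ over an interval longer than $\varepsilon$. The body contains the two cones that join any level set of this function to a maximizer and to a minimizer. By the formula for the volume of a cone, the density of $\mathrm{Tr}(E_tX)$ is at most $d^2/\varepsilon$.

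Every state $\varphi$ that remains in $V$ satisfies $s_t(\mathrm{Tr}(E_t\varphi)-z)\ge0$. The new body therefore lies in
$$\Omega\cap\{X:\ s_t(\mathrm{Tr}(E_tX)-z)\ge-\alpha\}.$$
This set has at most a fraction $\frac12+\alpha d^2/\varepsilon=\frac34$ of the volume of $\Omega$. The volume never grows in any round. It starts at no more than $(1+\alpha)^{d^2}\mathrm{vol}(B)$ and stays at least $\alpha^{d^2}\mathrm{vol}(B)$. So there are at most $d^2\log(1+1/\alpha)/\log(4/3)\le K$ losses.

Finally, the referee's capital is $1+(\text{wins}-\text{losses})/K\le2$. It therefore wins at most $2K$ times. ∎

**Lemma 9.** *As long as at most $H$ rounds have been settled, Algorithm 1 has made at most $1+m\log_2(4eH/m)$ mistakes.*

*Proof.* We define a string $\sigma$ along the settled rounds. Let $t$ be the $i$th settled round, and let $g$ be the guess in that round of an expert beginning with $\sigma_1,\dots,\sigma_{i-1}$. Put $\sigma_i=\mathrm{sign}(f_t-g)$ if $|f_t-g|\ge\Delta/2$, and $\sigma_i=0$ otherwise. By Lemma 6 at most $m$ entries are nonzero, so $\sigma$ is an expert.

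This expert stakes its capital only when $|f_t-g|<\Delta/2$. In such a round (A1) gives
$$s_t(g-y_t)>\gamma-\Delta/2\ge-(\eta+\Delta/2),$$
so the expert does not lose. If the round is a mistake, (A2) gives
$$s_t(g-y_t)>\varepsilon-\Delta/2=\eta+\Delta/2,$$
so its capital doubles.

After $M$ mistakes it holds at least $2^{M-m}/N$. All capitals are nonnegative, so this is at most $2$. Thus $M\le1+m+\log_2N$. ∎

**Remark 1.** Algorithm 1 maintains $2^{O(M)}$ experts, where $M$ is its mistake bound. For constant $\varepsilon$ in Theorem 1, this number is at most quasi-polynomial in $d$. The algorithms of Aaronson et al. run in time polynomial in $d$, and we do not match that.

**Remark 2.** Take a maximal set of states with pairwise trace-norm distances at least $\Delta/2$. By comparing volumes, it has at most $(1+4/\Delta)^{d^2}$ elements. Use these states as experts who always stake everything, and use no referee. One of them is always within less than $\Delta/2$ of $f_t$, so the proof of Lemma 9 gives $M_\infty\le d^2\log_2(1+4/\Delta)$. This is the upper bound in Theorem 3(iii). It is essentially the window-median algorithm run on a net.

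### 3.3 Proof of Theorems 1 and 2 and Corollary 5

For Theorem 2, use no referee and take $H=\max\{T,m\}$ in Lemma 9.

For Theorem 1 we have $\varepsilon/2\le\Delta\le\varepsilon$, so $m=\Theta(n/\varepsilon^2)$. Use a referee and take $H=\max\{3K,m\}$. By Lemma 8, Lemma 9 applies at all times. The matrix referee gives $H/m=O(\varepsilon^2/\gamma^2)$. The volume referee has $K\le1+16d^4/\varepsilon$, and $m\ge1/\varepsilon$, so it gives $H/m=O(d^4)$. Choosing the better referee yields $O(m\min\{\log(2\varepsilon/\gamma),n\})$ mistakes. ∎

For Corollary 5, take $\eta=\varepsilon/2$ and the volume referee. Settle every round that is not skipped, using a sign with $s_t(f_t-y_t)\ge0$. The feedback supplies such a sign when $y_t\in[\lambda_{\min}(E_t),\lambda_{\max}(E_t)]$, and otherwise the learner already knows one. Facts (A1) and (A2) hold for these rounds with $\gamma=0$, and the analysis used nothing else about the feedback.

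Conversely, a strategy for one-bit feedback yields a strategy for $\eta=\varepsilon/2$. Pass it the sign of each alarm, and delete all other rounds from its history. By (A1) the signs are truthful, and by (A2) no mistake is deleted. Theorem 3(i) now gives the lower bound. ∎

## 4 Lower Bounds Using Tournaments

Consider $k$ knockout tournaments, played one after another. Each has its own $D$ players, where $D$ is a power of two. In match $t$, the winner $p_t$ of a left sub-bracket meets the winner $p'_t$ of the corresponding right sub-bracket. An independent uniform sign $s_t$ decides the match, with $s_t=+1$ meaning that $p_t$ wins.

A match is *decisive* if its winner becomes the champion of its tournament. There are exactly $k\log_2D$ decisive matches. No champion plays in any other match.

**Lemma 10.** *Suppose each match $t$ has a measurement $E_t$, determined by $s_1,\dots,s_{t-1}$ and by randomness independent of all the signs. Fix $a\in\mathbb R$. Suppose that with probability at least $0.9$ there is a state $\rho$ for which $s_t(f_t-\frac12)$ lies in $[a,a+2\eta]$ in every match and exceeds $\varepsilon$ in every decisive match. Then $M_T\ge0.4\,k\log_2D$ for all $T\ge kD$.*

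*Proof.* Give the feedback $b_t=\frac12+s_t(a+\eta)$, which is valid whenever $\rho$ exists. Call round $t$ a *miss* if the learner's prediction $y_t$ satisfies $s_t(y_t-\frac12)\le0$. Since $y_t$ is independent of $s_t$, a miss has probability at least $\frac12$.

Whether match $t$ is decisive depends only on later signs, so it is independent of whether round $t$ is a miss. The expected number of decisive misses is thus at least $\frac12k\log_2D$. The outcomes in which no $\rho$ exists contribute at most $0.1\,k\log_2D$ to this expectation. In all other outcomes, each decisive miss is a mistake. ∎

We need two ways of storing the champions in a state. The first provides doubly exponentially many nearly independent tests. Such families are familiar from quantum fingerprinting and identification (Buhrman, Cleve, Watrous and de Wolf, 2001; Winter, 2004).

**Lemma 11.** *There are $d^2/4$ traceless Hermitian unitaries $R_i$ on $n$ qubits with the following properties. Write $R(u)=\sum_iu_iR_i$.*

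*(a) For every real vector $x$ with $|x|\le1$, some state has $\mathrm{Tr}(R_i\rho)=x_i$ for all $i$.*

*(b) For $0<\tau<1$ there is a set $U$ of at least $\frac14e^{\tau^2d^2/8}$ real unit vectors such that $\|R(u)\|\le8$ for $u\in U$, and $|\langle u,u'\rangle|\le\tau$ for distinct $u,u'\in U$.*

The second stores vectors whose squared length is of order $n$. Part (a) is a weak form of known results on random polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). Its exact equalities matter because there is no slack at $\eta=\varepsilon/2$.

**Lemma 12.** *For $n\ge2$ and any $q$, there are random Hermitian matrices $O_1,\dots,O_q$ on $n$ qubits with $\|O_i\|\le1$ and the following property. For each fixed $x\in[-1,1]^q$ with $|x|^2\le n/10$, each statement below holds with probability at least $0.9$.*

*(a) If $q\,e^{n/10}\le d/100$, some state has $\mathrm{Tr}(O_i\rho)=x_i/4$ for all $i$.*

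*(b) If $x$ has $k$ nonzero entries, $0<\zeta\le1$, and $(k+\log(200q))\,e^{n/10}\le\zeta^2d/1000$, some state has $|\mathrm{Tr}(O_i\rho)-x_i/4|\le\zeta$ for all $i$.*

Both lemmas are proved in Appendix A. Our last tool explains why $\Delta$ becomes the relevant scale when $\eta$ is close to $\varepsilon$.

**Lemma 13.** *For $0\le\theta\le\eta<\varepsilon\le1/4$,*
$$M_T\big(n-1,\ 2(\varepsilon-\theta),\ 2(\eta-\theta)\big)\le2M_T(n,\varepsilon,\eta).$$

*Proof.* Given $E_t$ and $b_t$ for $n-1$ qubits, present an optimal $n$-qubit learner with
$$E'_t=\tfrac14I+\tfrac12E_t\otimes I+\theta\,I\otimes Z,\qquad b'_t=\tfrac14+\tfrac12b_t .$$
The states $\rho\otimes|0\rangle\langle0|$ and $\rho\otimes|1\rangle\langle1|$ have values $\frac14+\frac12f_t\pm\theta$, so the feedback is valid for both. When that learner predicts $y'_t$, guess $2y'_t-\frac12$. If this guess is off by more than $2(\varepsilon-\theta)$, then $y'_t$ is a mistake for one of the two states. ∎

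Appendix B combines these lemmas to prove Theorem 3.

## 5 Learning with Committed Hypotheses

*Proof of Theorem 4.* For the upper bound, output $G_\gamma(\mathcal L)$, where $\mathcal L$ lists the past alarms. By (A1) and Lemma 6, the errors in all alarms sum to at most $\log d/(2\gamma)$. By (A2), each mistake contributes more than $\varepsilon$ to this sum.

For the lower bound put
$$g=\max\{\gamma,2^{-n/5}\}\le\varepsilon,\qquad J=\lfloor\varepsilon/g\rfloor\ge\frac{\varepsilon}{2g},\qquad T=\Big\lfloor\frac{n-1}{10(96g)^2}\Big\rfloor=\Theta(n/g^2).$$
Split $\mathbb C^d$ into two blocks of dimension $d/2$. On the second block take $O_1,\dots,O_T$ from Lemma 12. Draw independent uniform signs $s_t$ and set $x_t=96gs_t$. Since $T\le n2^{2n/5}$, Lemma 12(a) applies for large $n$. With probability at least $0.9$, some state $\varphi$ has $\mathrm{Tr}(O_t\varphi)=24gs_t$ for all $t$.

Once the learner has fixed $\omega_t$, choose a basis vector $|j_t\rangle$ of the first block with $1\le j_t\le J$ and $\langle j_t|\omega_t|j_t\rangle\le1/J$. Present
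$$E_t=\tfrac12I+\big(4\eta s_t|j_t\rangle\langle j_t|\ \oplus\ \tfrac12O_t\big),\qquad b_t=\tfrac12+s_t(6g+\eta).$$
For the state $\rho_j=\frac12|j\rangle\langle j|\oplus\frac12\varphi$ we have
$$s_t(f_t-\tfrac12)=6g+2\eta\,\mathbf 1[j=j_t].$$
The feedback is therefore valid for every $\rho_j$ with $j\le J$.

Since $\omega_t$ is fixed before $s_t$ is used, $s_t\mathrm{Tr}((0\oplus O_t)\omega_t)\le0$ with probability at least $\frac12$. In that case
$$s_t\big(\mathrm{Tr}(E_t\omega_t)-\tfrac12\big)\le4\eta/J\le4g,$$
and the error for $\rho_{j_t}$ is at least $2\eta+2g>\varepsilon$.

In some outcome $\varphi$ exists and there are at least $0.4\,T$ such rounds. For some $j$, the learner then makes $0.4\,T/J=\Omega(n/(\varepsilon g))$ mistakes on $\rho_j$. ∎

## 6 Open Problems

Can Theorem 1 be achieved in time polynomial in $2^n$ and $1/\varepsilon$ per round? By Theorem 4, such an algorithm must use the current measurement to choose its hypothesis.

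Just above the threshold, Theorem 3(iii) does not determine the exact dependence on $2\eta/\varepsilon-1$. What is the shape of the transition from $n^2$ to $4^n$?

## A Auxiliary Lemmas

*Proof of Lemma 6.* Let $S_i=4\delta\sum_{l\le i}s_lE_l$ and $\omega=G_\delta(\mathcal L_{<i})$. The Golden–Thompson inequality states that $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}(e^Xe^Y)$ for Hermitian $X,Y$. Together with Hoeffding's lemma for a $[0,1]$-valued variable, it gives
$$\frac{\mathrm{Tr}\,e^{S_i}}{\mathrm{Tr}\,e^{S_{i-1}}}\le\mathrm{Tr}(\omega e^{4\delta s_iE_i})\le\exp\big(4\delta s_i\mathrm{Tr}(E_i\omega)+2\delta^2\big).$$
Also $\mathrm{Tr}\,e^{S_0}=d$ and $\log\mathrm{Tr}\,e^{S_j}\ge\lambda_{\max}(S_j)\ge\mathrm{Tr}(S_j\rho)$. Hence
$$4\delta\sum_ir_i\le\log d+2\delta^2j\le\log d+2\delta\sum_ir_i .\qquad∎$$

*Proof of Lemma 11.* Let $Q=d/2$. Let $P_1,\dots,P_{Q^2}$ be the Pauli strings on $n-1$ qubits, and set $R_i=Z\otimes P_i$.

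(a) The matrix $Y=Q^{-1}\sum_ix_iP_i$ satisfies $\mathrm{Tr}(P_iY)=x_i$ and $\|Y\|_1\le\sqrt{Q\,\mathrm{Tr}\,Y^2}=|x|$. Write $Y=Y_+-Y_-$ for its positive and negative parts, and take
$$\rho=(Y_+\oplus Y_-)+(1-\|Y\|_1)I/d .$$

(b) Let $u$ be uniform in $\{\pm1/Q\}^{Q^2}$. Every unit vector $\psi\in\mathbb C^Q$ satisfies $\sum_i\langle\psi|P_i|\psi\rangle^2=Q$. By Hoeffding's inequality, $|\sum_iu_i\langle\psi|P_i|\psi\rangle|>4$ has probability at most $2e^{-8Q}$.

The unit sphere has a $\frac14$-net with at most $9^{2Q}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on such a net. Therefore
$$\Pr[\|R(u)\|>8]\le2\cdot9^{2Q}e^{-8Q}<\tfrac12 .$$

For fixed $u'\in\{\pm1/Q\}^{Q^2}$, Hoeffding's inequality also gives $\Pr[|\langle u,u'\rangle|>\tau]\le2e^{-\tau^2Q^2/2}$. A greedy choice among the vectors with $\|R(u)\|\le8$ thus produces at least $\frac14e^{\tau^2Q^2/2}$ vectors. ∎

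*Proof of Lemma 12.* Let $N=d/4$ and draw $v^1,\dots,v^N$ independently and uniformly from $\{\pm1\}^q$. Split $\mathbb C^d$ into two blocks of dimension $d/2$. Give the first block a basis $|a,\pm\rangle$ for $1\le a\le N$, and define $A_i|a,\pm\rangle=\pm v^a_i|a,\pm\rangle$. On the second block take the $d^2/16$ matrices $R_i$ of Lemma 11, with $R_i=0$ for larger $i$. Set $O_i=A_i\oplus R_i$.

Fix $x$ and define
$$w_a=\prod_i(1+x_iv^a_i)\ge0,\qquad\xi=\frac1N\sum_aw_av^a-x,\qquad\nu=\frac{e^{n/10}}N .$$
We have $\mathbb E\,w_a=1$, $\mathbb E\,w_av^a=x$ and $\mathbb E\,w_a^2=\prod_i(1+x_i^2)\le e^{n/10}$. Hence $\mathbb E\,\xi_i^2\le\nu$ for each $i$. By Chebyshev's inequality, $\sum_aw_a\le2N$ except with probability at most $\nu$.

When $\sum_aw_a\le2N$, let $\varphi$ be the state on the first block that puts weight $w_a/(2N)$ on $|a,+\rangle$ and spreads the remaining weight uniformly over the block. Since $A_i$ is traceless,
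$$\mathrm{Tr}(A_i\varphi)=(x_i+\xi_i)/2 .$$

(a) Here $q\nu\le0.04$ and $q\le d^2/16$. By Markov's inequality, with probability at least $0.92$ the state $\varphi$ exists and $|\xi|\le1$. Lemma 11(a) gives a state $\varphi'$ with $\mathrm{Tr}(R_i\varphi')=-\xi_i/2$ for $i\le q$. Take $\rho=\frac12\varphi\oplus\frac12\varphi'$.

(b) Here $(k+\log(200q))\nu\le\zeta^2/250$. Take $\varphi'$ maximally mixed, so that $\mathrm{Tr}(O_i\rho)=(x_i+\xi_i)/4$. By Chebyshev's inequality, $|\xi_i|\le\zeta$ throughout the support of $x$ except with probability $1/250$. By Markov's inequality, $N^{-2}\sum_aw_a^2\le100\nu$ except with probability $0.01$.

For $i$ outside the support, the signs $v^a_i$ are independent of the weights. Given weights that satisfy the last bound, Hoeffding's inequality yields
$$\Pr[|\xi_i|>\zeta]\le2e^{-\zeta^2/(200\nu)}\le\frac1{100q}.$$
All the failure probabilities together sum to less than $0.1$. ∎

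## B Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2 and Remark 2. For the lower bounds we apply Lemma 10 three times. In the following claims $n$ is large and $\varepsilon\le1/200$.

**Claim 14.** *If $\eta\le\varepsilon/2$, $\varepsilon\ge2^{-n/5}$ and $T\ge n/\varepsilon^2$, then*
$$M_T=\Omega\Big(\frac n{\varepsilon^2}\min\Big\{\log\Big(2+\frac{T\varepsilon^2}n\Big),\ \log\frac{2\varepsilon}\gamma,\ n\Big\}\Big).$$

*Proof.* Let $k=\lfloor n/(28800\varepsilon^2)\rfloor=\Theta(n/\varepsilon^2)$. Let $D$ be the largest power of two not exceeding $\min\{T/k,\ 2\varepsilon/\gamma,\ 2^{n/5}\}$. Then $D\ge2$.

Put $a=2\varepsilon/\sqrt D$. We have $a>\gamma$. This is clear if $\gamma=0$, and otherwise $a\ge\sqrt{2\varepsilon\gamma}>\gamma$.

Use Lemma 12 with one index for each player and one for each match, so that $q\le2kD\le n2^{3n/5}$. Since $e^{n/10}\le2^{0.15n}$, the condition of part (a) holds for large $n$. In match $t$ use
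$$E_t=\tfrac12I+\tfrac16\big(O_{p_t}-O_{p'_t}+O_t\big).$$
Set $x_p=48\eta$ if $p$ is a champion, $x_p=0$ for every other player, and $x_t=24as_t$ for each match. This vector is independent of the $O_i$ and lies in $[-1,1]^q$. It also satisfies
$$|x|^2\le576\,(k\varepsilon^2+kDa^2)=2880\,k\varepsilon^2\le n/10 .$$

With probability at least $0.9$, some state therefore has $f_t-\frac12=(x_{p_t}-x_{p'_t}+x_t)/24$ for all $t$. For this state, $s_t(f_t-\frac12)$ equals $a+2\eta>\varepsilon$ in decisive matches and $a$ in all others. Lemma 10 gives $M_T\ge0.4\,k\log_2D$. ∎

**Claim 15.** *If $\eta\ge0.51\varepsilon$, $\varepsilon\ge2^{-n/5}$ and $n/\varepsilon^2\le T\le\exp(2^{2n/5})$, then*
$$M_T=\Omega\Big(\frac n{\varepsilon^2}\log\Big(2+\frac{T\varepsilon^2}n\Big)\Big).$$

*Proof.* Let $h=1.01\varepsilon$, $\zeta=0.01\varepsilon$ and $k=\lfloor n/(2560h^2)\rfloor$. Let $D$ be the largest power of two not exceeding $T/k$. Use Lemma 12 with one index per player, so that $q\le T$, and put
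$$E_t=\tfrac12I+\tfrac14\big(O_{p_t}-O_{p'_t}\big).$$
Let $x_p=16h$ for champions and $x_p=0$ otherwise. Then $|x|^2\le n/10$.

In the condition of Lemma 12(b), the left side is $O(n2^{0.55n})$ and the right side is $\Omega(2^{0.6n})$. So with probability at least $0.9$, some state has $s_t(f_t-\frac12)$ within $\zeta/2$ of $h$ in decisive matches, and within $\zeta/2$ of $0$ in all others.

These values lie in $[-0.005\varepsilon,\ 1.015\varepsilon]$, an interval of length at most $2\eta$. The decisive ones are at least $1.005\varepsilon$. Lemma 10 applies. ∎

**Claim 16.** *Let $\varepsilon/2<\eta<\varepsilon$, and put*
$$\tau=\frac{2\eta/\varepsilon-1}{12},\qquad k=1+\Big\lfloor\frac{\log(1/(108\varepsilon))}{\log(1/\tau)}\Big\rfloor .$$
*Then $M_\infty\ge0.4\,k\,(\tau^2d^2/8-3)$.*

*Proof.* Note that $\tau<1/12$. Take the set $U$ of Lemma 11(b), and discard vectors until its size $D$ is a power of two. We keep $\log_2D\ge\tau^2d^2/8-3$. Label the players of each tournament by the elements of $U$.

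Let $u_0,\dots,u_{k-1}$ be the labels of the champions, and put
$$x_{<l}=\tfrac12\sum_{j<l}\tau^ju_j,\qquad x=x_{<k}.$$
All these vectors have length at most $1$. Let $\rho$ be the state that Lemma 11(a) assigns to $x$.

Set $h=(1+3\tau)\varepsilon$. When $u$ meets $u'$ in tournament $l\in\{0,\dots,k-1\}$, use
$$E_t=\tfrac12I+c\,\big(R(u)-R(u')-\langle u-u',x_{<l}\rangle I\big),\qquad c=\frac{2h}{\tau^l(1-\langle u,u'\rangle)} .$$
This matrix depends only on earlier matches. The term in parentheses has norm at most $18$, and $c\le3\varepsilon/\tau^l\le1/36$ by the choice of $k$. Hence $E_t$ is a measurement.

Write $\phi(v)=\langle u-u',v\rangle/(1-\langle u,u'\rangle)$. Then $\phi(u)=1$, $\phi(u')=-1$, and $|\phi(v)|\le3\tau$ for every other $v\in U$. Moreover,
$$f_t-\tfrac12=h\,\phi(u_l)+h\sum_{j>l}\tau^{j-l}\phi(u_j),$$
and the second term is at most $2\tau h$ in absolute value.

Thus $s_t(f_t-\frac12)$ lies in $[(1-2\tau)h,\ (1+2\tau)h]$ in decisive matches, and in $[-5\tau h,\ 5\tau h]$ in all others. Since $\tau<1/12$,
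$$(1-2\tau)h>\varepsilon\qquad\text{and}\qquad(1+7\tau)h\le(1+12\tau)\varepsilon=2\eta .$$
Lemma 10 applies with $a=-5\tau h$. ∎

*Proof of Theorem 3.* Part (i) follows from Claim 14, since $\varepsilon/2\le\Delta\le\varepsilon$ in that case.

For the first statement of (ii), apply Lemma 13 with $\theta=2\eta-\varepsilon$. It gives
$$M_T(n,\varepsilon,\eta)\ge\tfrac12M_T(n-1,\,4\Delta,\,2\Delta).$$
By Claim 14 the right side is $\Omega(n\min\{\Lambda,n\}/\Delta^2)$. For $T\le2^n$ we have $\Lambda=O(n)$, which gives the stated bound.

The first lower bound in (iii) follows from Claim 16 because $k\ge1$.

It remains to treat $\eta\ge0.51\varepsilon$. If $\eta\le2\varepsilon/3$, then $\Delta=\Theta(\varepsilon)$, and Claim 15 gives (ii). Claim 16 gives (iii), because $\tau\ge1/600$ and so $k=\Omega(\log(1/\varepsilon))$.

If $\eta>2\varepsilon/3$, apply Lemma 13 with $\theta=\eta-2\Delta$. It gives
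$$M_T(n,\varepsilon,\eta)\ge\tfrac12M_T(n-1,\,6\Delta,\,4\Delta).$$
The problem on the right has accuracy $6\Delta\le1/200$, and its noise is two thirds of its accuracy. Claim 15 applied to it gives (ii), and Claim 16 gives (iii). ∎
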